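# Z-theorems with rough stationary Gaussian limits: two equations versus three

Claude

*Autonomous unpublished manuscript*

Suppose that continuous random maps $f_n$ converge weakly, uniformly on compact sets, to a Gaussian field $f_0$. The solution sets of $f_n=0$ are then asymptotically included in that of $f_0=0$. We ask whether they converge to it when no modulus of continuity is assumed for $f_0$, and find that the answer depends on the number of equations. For two equations in at least two unknowns they converge, provided that the components of $f_0$ are independent with positive variances, and that one of them is a $C^2$ drift plus a field with stationary increments whose spectral measure spans the space and obeys a lower tail condition. For $d\ge3$ equations in $d$ unknowns we construct a stationary field, with independent identically distributed components satisfying the same conditions, none of whose zeros is stable. With probability close to one it vanishes in every ball of a prescribed radius and yet is a locally uniform limit of maps without zeros.

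*Keywords:* Brouwer degree; Gaussian fields; random closed sets; stable zeros; stochastic equations

## 1. Introduction

An estimator defined by a system of equations $f_n(\theta)=0$ is usually analysed in two steps. One shows that the suitably normalized map $f_n$ converges weakly to a limit $f_0$, most often a Gaussian field. One then appeals to a Z-theorem, which should say that

$$\text{the solution set of } f_n=0 \text{ converges weakly to the solution set of } f_0=0. \tag{1.1}$$

Anisimov and Pflug (2000) proved one half of (1.1), asymptotic stochastic inclusion, for all continuous limits; see Ferger (2024) for the general theory of this one-sided convergence. They obtained the other half when the equations $f_0=y$ have unique solutions for small $y$. In minimization problems with Gaussian limits, uniqueness comes almost for free (Kim and Pollard 1990). A Gaussian equation, however, may have infinitely many solutions, and one must decide whether each of them attracts solutions of $f_n=0$.

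Two cases are classical. For a single equation, the no-tangency theorem of Ylvisaker (1968) yields (1.1) for every continuous Gaussian limit with positive variance, however rough its paths. For systems with smooth paths one uses transversality (Bulinskaya 1961; Azaïs and Wschebor 2009), as do the stability results of Nazarov and Sodin (2015) and Lerario and Stecconi (2019). It is natural to expect that for systems, too, roughness is harmless, at least when the components are independent and stationary.

We show that this expectation is right for two equations, under a spectral condition, and wrong for three. Theorem 3.1 proves (1.1) for two equations in $d\ge2$ unknowns with independent Gaussian components of positive variance. One component is otherwise arbitrary. The other is a $C^2$ drift plus a field with stationary increments and a non-degenerate spectrum whose tail, in one direction, never falls too steeply (Condition R). Theorem 5.1 shows that (1.1) fails for $d\ge3$ equations in $d$ unknowns, even if the components are stationary, independent, identically distributed and satisfy Condition R. The approximating maps in that theorem are constructed from $f_0$; they are not empirical averages.

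The reason for the difference is geometric. With two equations, the zero set of one component has codimension one. The boundary of a domain meets its own small translates, so a stationary field cannot, on average, oscillate much more inside the domain than on its boundary. In three dimensions a curve has room to follow the valleys of a field in two coordinate directions while crossing its hills in only one. Repeated at all scales, this joins zeros of opposite index until they cancel. The second mechanism was suggested by the contrast between planar and higher-dimensional Gaussian percolation (Aru *et al.* 2022; Duminil-Copin *et al.* 2023; Ding *et al.* 2024), although no result of those papers is used.

Our set-up is as follows. The set $\Theta\subset\mathbb R^d$ is open, and $f_n$, $n\ge0$, are random elements of $C(\Theta,\mathbb R^m)$. Following Anisimov and Pflug, we say that $f_n$ *U-converges* to $f_0$ if it converges weakly for the topology of uniform convergence on compact sets, and we write $\boldsymbol\theta_n=\{t\in\Theta:f_n(t)=0\}$. Closed subsets of $\Theta$ carry the topology of Painlevé–Kuratowski convergence. A *continuum* is a compact connected set with more than one point.

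Section 2 reduces (1.1) to the stability of zeros. Section 3 treats two equations by means of a theorem on scalar fields, which is proved in Section 4. Section 5 contains the counterexample. Appendix A collects the topology we need, and Appendix B proves a lemma on the values of a Gaussian vector.

## 2. Stable zeros

The following notion is a local form of the stable values of Hurewicz and Wallman (1941) and corresponds to the essential fixed points of Fort (1950).

**Definition 2.1.** *Let $B$ be an open ball with $\bar B\subset\Theta$. A map $f\in C(\Theta,\mathbb R^m)$ is stably solvable in $B$ if every continuous map that is sufficiently close to $f$, uniformly on $\bar B$, has a zero in $B$. A zero of $f$ is stable if $f$ is stably solvable in every such ball containing it.*

**Lemma 2.1.** *If $f_n$ U-converges to $f_0$ and almost surely (a.s.) all zeros of $f_0$ are stable, then $\boldsymbol\theta_n$ converges weakly to $\boldsymbol\theta_0$.*

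**Proof.** Let $F_n\to F$ locally uniformly. Every cluster point of zeros of the $F_n$ is a zero of $F$, and every stable zero of $F$ is a limit of zeros of the $F_n$. Thus the Borel map $F\mapsto F^{-1}(0)$ is continuous wherever all zeros are stable, and the continuous mapping theorem applies. □

**Definition 2.2.** *Let $X$ be a continuous real Gaussian field, with any mean. A shift of $X$ is a function $\varphi(t)=\operatorname{Cov}(X(t),\zeta)/\operatorname{Var}\zeta$, where $\zeta$ is a non-degenerate centred variable, jointly Gaussian with $X$.*

If $\operatorname{Var}X(t_0)>0$, there is a shift with $\varphi(t_0)=1$.

**Lemma 2.2.** *Let $\varphi$ be a shift of $X$.*

*(i) The laws of $X-y\varphi$, $y\in\mathbb R$, are equivalent.*

*(ii) If $\tau$ is a real Borel functional with $\tau(x+y\varphi)=\tau(x)+y$ for all $x,y$, then $\tau(X)\ne0$ a.s.*

**Proof.** The field $X-\zeta\varphi$ is independent of $\zeta$, and $\zeta$ has a positive density. □

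**Remark 2.1.** Take for $\tau$ the supremum or the infimum of $x/\varphi$ on a small rational ball. It follows that a field with positive variance a.s. takes both signs near each of its zeros. This is Ylvisaker's theorem, and it gives (1.1) for $m=1$.

## 3. Two equations

**Condition R.** *The real field $g$ on $\Theta$ has positive variance and the form $g=\mu+\xi$, where $\mu\in C^2(\Theta)$ is non-random and $\xi$ is a continuous centred Gaussian field on $\mathbb R^d$ with*

$$\mathrm E\,\xi(s)\xi(t)=\int (e^{i\langle x,s\rangle}-\iota)(e^{-i\langle x,t\rangle}-\iota)\,\nu(dx). \tag{3.1}$$

*Here $\nu$ is symmetric, and either $\iota=0$ and $\nu$ is finite, or $\iota=1$ and $\int\min(1,|x|^2)\,d\nu<\infty$. The support of $\nu$ spans $\mathbb R^d$. For some unit vector $e$ and some $c_0>0$ and $0<\beta<4$, the tail $T(R)=\nu\{x:|\langle x,e\rangle|>R\}$ satisfies*

$$T(R')\ge c_0(R/R')^{\beta}\,T(R)>0,\qquad R'\ge R\ge1. \tag{3.2}$$

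**Theorem 3.1.** *Let $d\ge2$ and $f_0=(h,g)$, where $g$ satisfies Condition R and $h$ is any continuous real Gaussian field on $\Theta$ that has positive variance and is independent of $g$. Then a.s. all zeros of $f_0$ are stable. Consequently $\boldsymbol\theta_n$ converges weakly to $\boldsymbol\theta_0$ for every sequence $f_n$ that U-converges to $f_0$.*

**Remark 3.1.** Inequality (3.2) only prevents $\xi$ from being too smooth over long ranges of scales, and only in one direction. It places no limit on roughness. We do not know whether it can be omitted.

**Example 3.1.** By Potter's bounds, (3.2) holds if $\nu$ is isotropic and $\nu\{|x|>R\}$ varies regularly with index in $(-4,0]$. This covers all fractional Brownian fields away from the origin and Matérn fields of smoothness below 2. It also covers spectral densities of order $|x|^{-d}(\log|x|)^{-a}$, $a>2$, whose fields satisfy no Hölder condition.

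Suppose, for instance, that $f_n$ U-converges to a $C^2$ drift plus an $\mathbb R^2$-valued centred Gaussian field with covariance $r(s,t)\Sigma$. If $r$ is one of the covariances above and $\Sigma$ is invertible, then (1.1) holds, as we see on multiplying the equations by $\Sigma^{-1/2}$.

A *cell* is a non-empty bounded connected open subset of $\mathbb R^d$ with connected boundary. The main ingredient of the proof of Theorem 3.1 is the following.

**Theorem 3.2.** *Let $d\ge2$ and let $g$ satisfy Condition R. Every point of $\Theta$ is the centre of a ball, with closure in $\Theta$, such that for every non-random family $\mathcal W$ of cells in that ball the following holds a.s. If $g$ has zeros in members of $\mathcal W$ of arbitrarily small diameter, then $g$ takes both signs on the boundary of some member of $\mathcal W$.*

**Proof of Theorem 3.1.** Consider the open balls $B$ that lie in a ball given by Theorem 3.2 and on whose closure some shift $\varphi$ of $h$ is positive. Countably many of them form a base of $\Theta$. Fix one. It suffices to show that the Borel event that $f_0$ has a zero in $B$ but is not stably solvable in $B$ has probability zero. Put $N=\{t\in B:h(t)=0\}$.

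*Step 1.* The following two statements hold a.s.

(a) If $P,Q\subset B$ are rational open balls and a continuum in $N$ meets both, then $P$ is joined to $Q$ by a path in $B\cap\{h>0\}$ and by a path in $B\cap\{h<0\}$.

(b) Every neighbourhood of a zero of $f_0$ in $B$ contains points of $\{g=0,h>0\}$ and of $\{g=0,h<0\}$.

For (a), apply Lemma 2.2(ii) to $\sup_\gamma\min_\gamma h/\varphi$ and $\inf_\gamma\max_\gamma h/\varphi$, where $\gamma$ runs over the continua in $B$ that meet $P$ and $Q$. For (b), condition on $g$ and apply it to the maximum and minimum of $h/\varphi$ on $P\cap\{g=0\}$, for the closed rational balls $P\subset B$ that meet $\{g=0\}$.

By Fubini's theorem we may now fix a path $h$ for which (a) holds and for which (b) holds for almost every $g$. The set $N$ is then non-random.

*Step 2.* If $g$ takes both signs on a continuum in $N$, then $f_0$ is stably solvable in $B$. Indeed, choose rational balls $P,Q\subset B$ that meet the continuum, with $g<0$ on $P$ and $g>0$ on $Q$. Join the ends of the two paths from (a) inside $P$ and inside $Q$. This gives a loop in $B$ whose four arcs lie successively in $\{h>0\}$, $\{g>0\}$, $\{h<0\}$ and $\{g<0\}$. Its image under $f_0$, or under any nearby map, winds once around the origin. Since $B$ is simply connected, every such map vanishes in $B$.

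*Step 3.* Almost surely, if $g$ has a zero on a continuum in $N$, then it takes both signs on some continuum in $N$.

First, $(g(p),g(q))$ is non-degenerate whenever $q\ne p$ is close enough to $p$. Otherwise $e^{i\langle x,q\rangle}-\iota=\kappa(e^{i\langle x,p\rangle}-\iota)$ on the support of $\nu$, with $\kappa$ real and close to 1. A ray from the origin meets the circle $|z+\iota|=1$ in at most one non-zero point, so $\kappa=1$. Then $\langle x,q-p\rangle\in2\pi\mathbb Z$ for all $x$ in a fixed basis of $\mathbb R^d$, which is impossible for small $q-p\neq0$.

A continuum on which $g$ has a zero therefore contains a non-degenerate pair $p,q$ with $g(p)\le0\le g(q)$. There are then rational balls $P\ni p$ and $Q\ni q$ and a shift $\chi$ of $g$ that is negative on $\bar P$ and positive on $\bar Q$. For each pair of rational balls admitting such a shift, fix one, and put

$$\tau(g)=\sup\min\{g(p')/\chi(p'),\ g(q')/\chi(q')\}.$$

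The supremum is over all $p'\in P$, $q'\in Q$ lying on a common continuum in $N$. For the balls found above, $\tau(g)\ge0$. By Lemma 2.2(ii), applied to countably many functionals, $\tau(g)>0$ outside a null set. This proves the claim.

*Step 4.* By Steps 2 and 3, it remains to consider a zero $t\in B$ of $f_0$ that lies on no continuum in $N$. Let $B'$ be a small open ball centred at $t$. The component of $t$ in the compact set $N\cap\bar B'$ is $\{t\}$. Hence $t$ lies in a relatively open and closed subset of $N\cap\bar B'$ that misses $\partial B'$. Thickening this subset slightly, and applying Lemma A.1 to the component containing $t$, we obtain a cell $V$ with $t\in V\subset B'$ and $\partial V\cap N=\varnothing$.

On $\partial V$ the function $h$ has constant sign, say negative. By (b) there is $t'\in V$ with $g(t')=0$ and $h(t')>0$. The component of $\{h>0\}$ containing $t'$ lies in $V$, and its boundary lies in $N$. By Lemma A.1, $t'$ belongs to a cell $W\subset B'$ with $\partial W\subset N$.

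Since $B'$ is arbitrarily small, Theorem 3.2 applies to the family of all cells in $B$ with boundary in $N$. Outside a null set, $g$ takes both signs on one of these boundaries, and Step 2 completes the proof. □

## 4. From interiors to boundaries

This section proves Theorem 3.2. We show that a zero inside a small cell, with no change of sign on any boundary, forces one of a countable list of events, and that only finitely many of these can occur. We take $e$ to be the first coordinate vector. The letters $c,C$ denote positive non-random constants that depend only on $\nu$, $c_0$ and $\beta$ and may change from line to line.

Put $\sigma_j=2^{-j}$ and fix $j_0$ with $\sigma_{j_0}^2<T(1)$. Indices $j,\ell$ are always at least $j_0$. Let $R_j=\min\{R:T(R)\le\sigma_j^2\}$, and define $\delta>0$ by $4/\beta=1+2\delta$. Letting $R\uparrow R_j=R'$ in (3.2), and then taking $R=R_\ell$, we obtain

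$$c\sigma_j^2\le T(R_j)\le\sigma_j^2,\qquad (R_\ell/R_j)^2\le C2^{-(1+2\delta)(j-\ell)}\quad(\ell\le j). \tag{4.1}$$

Represent $\xi$ as a spectral integral. Let $\mathcal F_j$ be generated by the frequencies with $|x_1|\le R_j$, and put $Y_j=\xi-\mathrm E[\xi\mid\mathcal F_j]$. This field is continuous and independent of $\mathcal F_j$. Its covariance is (3.1) with $\nu$ restricted to $\{|x_1|>R_j\}$, so its standard deviation is at most $2\sigma_j$. By martingale convergence in spaces of continuous functions, $Y_j\to0$ uniformly on compact sets, a.s. and in mean.

The mean-square derivative

$$\psi_\ell=R_{\ell+1}^{-2}\,\partial_1^2(Y_\ell-Y_{\ell+1})$$

is a stationary field whose spectral measure is at most that of $Y_\ell$. By fact (G1) in Appendix B it has a continuous version, and so it is also a pathwise derivative. In the same way $\partial_1^2(\xi-Y_{j_0})$ exists and is continuous.

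The average of $\mathrm E(Y_j(ve)-Y_j(0))^2$ over $0<v\le1/R_{j+1}$ is at least $2(1-\sin1)T(R_{j+1})$. Hence there are $c_1\in(0,1)$ and $v_j\in(0,1/R_{j+1}]$ such that, for all $t$,

$$\operatorname{Var}\big(Y_j(t+v_je)-Y_j(t)\big)\ge c_1^2\sigma_j^2. \tag{4.2}$$

Given $t_0\in\Theta$, let $\zeta$ be the contribution to $\xi(t_0)$ of the frequencies in a ball so large that $\operatorname{Var}\zeta>0$. The corresponding shift $\varphi$ of $g$ is smooth, and $\varphi(t_0)=1$. We prove the theorem for a ball $B$ centred at $t_0$, with $\bar B\subset\Theta$, on whose closure $|1/\varphi-1|\le c_1/8$.

Fix $\mathcal W$ and put $G=g/\varphi$ and $G_j=(g-Y_j)/\varphi$. For $F\in C(\bar B)$ let

$$S(F)=\bigcup_{W\in\mathcal W}\operatorname{int}F(\partial W),\qquad S=S(G).$$

By Fubini's theorem and Lemma 2.2(i), it suffices to prove that, for almost every pair $(\omega,y)$ with $y\notin S$,

$$G\text{ does not take the value }y\text{ in members of }\mathcal W\text{ of arbitrarily small diameter.} \tag{4.3}$$

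These conditions are Borel in $(G,y)$, because $y\in S(G)$ is an open condition and any union of cells is $\sigma$-compact.

Put $r_j=(\sigma_j+\mathrm E\sup_B|Y_j|)^{1/2}$, so that $r_j\to0$, and let

$$\Delta_j=\sup_{0<r\le r_j}\frac{\operatorname{Leb}(S\cap(y-r,y+r))}{2r}.$$

Conditional expectations given $\mathcal F_j$ are computed by integrating out $Y_j$. By Lebesgue's density theorem, $\Delta_j\to1_S(y)$ for almost every pair. By dominated convergence for conditional expectations along a filtration (Blackwell and Dubins 1962), $\mathrm E[\Delta_j\mid\mathcal F_j]$ has the same limit. Thus almost every pair with $y\notin S$ is *ordinary*, by which we mean that

$$y\notin S,\qquad \Delta_j\to0,\qquad \mathrm E[\Delta_j\mid\mathcal F_j]\to0. \tag{4.4}$$

Let $\mathcal W_j$ consist of the members of $\mathcal W$ that contain an open segment parallel to $e$ of length greater than $1/R_{j+1}$. These families increase with $j$. Let $\Gamma_j$ be a countable dense subset of $\bigcup_{W\in\mathcal W_j}\partial W$.

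**Lemma 4.1.** *Let $F\in C(\bar B)$ and $t\in\Gamma_j$ be non-random, and let $2^{-1/2}\le a\le1$. With probability at least $1/2$, the set $S(F+aY_j/\varphi)$ contains an interval of length $c\sigma_j$ lying within distance $C\sigma_j$ of $F(t)$.*

**Proof.** Let $t\in\partial W$ with $W\in\mathcal W_j$, and put $F'=F+aY_j/\varphi$. By Lemma A.2 there are $b,b'\in\partial W$ with $b-b'=v_je$. By (4.2) and the choice of $B$, the normal variable $F'(b)-F'(b')$ has standard deviation at least $ac_1\sigma_j/2$. So with probability at least $1/2$ we have both $|F'(b)-F'(b')|\ge2c\sigma_j$ and $|F'(t)-F(t)|\le C\sigma_j$. The set $F'(\partial W)$ is an interval containing $F'(t)$, $F'(b)$ and $F'(b')$, and the claim follows. □

For integers $u\ge1$ put $n(u)=\lfloor\delta^{-1}\log_2u\rfloor$ and define the $\mathcal F_\ell$-measurable set

$$A_{\ell,u}=\{t\in\Gamma_{\ell+n(u)}:\ |G_\ell(t)-y|<C_1u\sigma_\ell\}.$$

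The constant $C_1$ is fixed in the next lemma. Let $E_{\ell,u}$ be the event that $A=A_{\ell,u}$ is non-empty and

$$\sup_{A+A-A}|Y_\ell|+\sup_{A+A-A}|\psi_\ell|\ge(u-1)\sigma_\ell.$$

**Lemma 4.2.** *There is a non-random $C_1$ with the following property. If $(\omega,y)$ is ordinary and (4.3) fails, then $\bigcup_uE_{\ell,u}$ occurs for infinitely many $\ell$.*

**Proof.** Let $W\in\mathcal W$ be small and let $x\in W$ satisfy $G(x)=y$. The interior of the interval $J=G(\partial W)$ lies in $S$ and does not contain $y$. Put $D=\operatorname{dist}(y,J)$. If $\operatorname{Leb}(J)>D$, then $S$ fills at least a quarter of the interval of radius $D+\operatorname{Leb}(J)$ about $y$. For small $W$ this contradicts $\Delta_j\to0$. Hence

$$|G-y|\le2D\quad\text{on }\partial W. \tag{4.5}$$

Let $(p,q)$ be the maximal segment in $W$ through $x$ parallel to $e$, and let $s$ be its length. Choose $j$ with $R_j\le1/s<R_{j+1}$. Then $W\in\mathcal W_j$, and $j\to\infty$ as $\operatorname{diam}W\to0$. Define

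$$H_\ell=\sup_{\bar W}|Y_\ell|+\sup_{\bar W}|\psi_\ell|,\qquad u_\ell=\lfloor H_\ell/\sigma_\ell\rfloor+1.$$

The function $g-y\varphi$ vanishes at $x$. Its values at $p$ and $q$ are both at least $D/2$ or both at most $-D/2$. So its error of linear interpolation on $[p,q]$ is at least $D/2$. Write

$$g-y\varphi=(\mu-y\varphi+\xi-Y_{j_0})+\sum_{\ell<j}(Y_\ell-Y_{\ell+1})+Y_j.$$

The interpolation error of the last term is at most $2H_j$. That of each other term is at most $s^2$ times the supremum of its second derivative along the segment. For the first term this is $O(R_j^{-2})=o(\sigma_j)$. Thus (4.1) gives, for small $W$,

$$D\le C\sigma_j\sum_{\ell\le j}2^{-2\delta(j-\ell)}u_\ell.$$

Choose $\ell\le j$ to maximize $2^{-\delta(j-\ell)}u_\ell$, and put $u=u_\ell$. The maximum is at least $u_j\ge1$, so $j\le\ell+n(u)$. Summing a geometric series gives $D\le Cu\sigma_\ell$. By (4.5),

$$|G_\ell-y|\le2D+2H_\ell<C_1u\sigma_\ell\quad\text{on }\partial W$$

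for a suitable $C_1$. Therefore $\partial W$ lies in the closure of $A=A_{\ell,u}$. By Lemma A.2, $\bar W\subset\partial W+\partial W-\partial W$, so $\bar W$ lies in the closure of $A+A-A$. Since $H_\ell\ge(u-1)\sigma_\ell$, the event $E_{\ell,u}$ occurs.

Finally, $\ell+n(u)\ge j$ is unbounded as $W$ shrinks, whereas for each fixed $\ell$ only finitely many $E_{\ell,u}$ occur. □

The next lemma uses the idea of the Marcinkiewicz integral (Stein 1970, Chapter I). Put

$$d_j=\operatorname{dist}(y,G_j(\Gamma_j))/\sigma_j,\qquad X_j=(1+d_j)^{-2}.$$

**Lemma 4.3.** *For almost every ordinary pair, $\sum_jX_j<\infty$.*

**Proof.** If $j$ is large and $d_j<1$, then Lemma 4.1 with $F=G_j$ and $a=1$ gives $\mathrm E[\Delta_j\mid\mathcal F_j]\ge c$. For an ordinary pair, therefore, $d_j\ge1$ eventually.

Fix $\omega$ and $j_1$, and consider the bounded open set $L=\bigcup_{j\ge j_1}\{y:d_j<1\}$. If $y\notin L$, $j\ge j_1$ and $d_j<v$, then $y$ lies outside, but within $v\sigma_j$ of, a component $I$ of $L$ of length at least $2\sigma_j$. Hence

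$$\sum_{j\ge j_1}\operatorname{Leb}\{y\notin L:d_j<v\}\le\sum_I\ \sum_{j:\,2\sigma_j\le\operatorname{Leb}(I)}2v\sigma_j\le2v\operatorname{Leb}(L).$$

Integration against $2(1+v)^{-3}dv$ shows that $\sum_{j\ge j_1}X_j$ is integrable over the complement of $L$. As $j_1$ is arbitrary, the lemma follows. □

For a non-random set $A$ write $w_\ell(A)=\mathrm E\sup_AY_\ell$, with $w_\ell(\varnothing)=0$.

**Lemma 4.4.** *There is a non-random $u_0$ such that, for every ordinary pair and all large $\ell$,*

$$w_\ell(A_{\ell,u})\le u\sigma_\ell/100 \tag{4.6}$$

*for all $u\ge u_0$.*

**Proof.** Suppose that (4.6) fails for some large $u$. Put $j=\ell+n(u)$ and choose a finite $A\subset A_{\ell,u}$ with $w_\ell(A)>u\sigma_\ell/100$. Given $\mathcal F_\ell$, the field $G$ has the law of

$$G_\ell+Z+2^{-1/2}Y_j'/\varphi,\qquad Z=(Y_\ell-Y_j+2^{-1/2}Y_j)/\varphi,$$

where $Y_j'$ is an independent copy of $Y_j$. The standard deviation of $Z$ is at most $3\sigma_\ell$. By (G1), $\mathrm E\max_A\varphi Z\ge2^{-1/2}w_\ell(A)$. Since $|Z|\ge|\varphi Z|/2$, fact (G3) gives $\mathrm E\max_AZ\ge u\sigma_\ell/600$ for large $u$.

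Apply Lemma B.1 to the vector $Z/(3\sigma_\ell)$ and the function $(G_\ell-y)/(3\sigma_\ell)$, with $w=u/1800$ and $N>1/\delta$. For large $u$ we have $3\sigma_\ell w^{-N}\le\sigma_j$. We obtain an interval $I$ of length $cu\sigma_\ell$, lying within $Cu\sigma_\ell$ of $y$, such that for each $z\in I$, with conditional probability at least $1/2$, some $t\in A$ satisfies

$$|G_\ell(t)+Z(t)-z|\le\sigma_j.$$

Now condition on $Z$ as well, and apply Lemma 4.1 at this point $t$ with $F=G_\ell+Z$ and the field $Y'_j$. It follows that

$$\mathrm E\big[\operatorname{Leb}(S\cap(z-C\sigma_j,z+C\sigma_j))\mid\mathcal F_\ell\big]\ge c\sigma_j,\qquad z\in I.$$

Integrating over $z$, we find that the part of $S$ within $Cu\sigma_\ell$ of $y$ has conditional expected measure at least $cu\sigma_\ell$. Moreover $u\sigma_\ell<100\,w_\ell(A)\le100\,r_\ell^2$. For large $\ell$ this gives $\mathrm E[\Delta_\ell\mid\mathcal F_\ell]\ge c$, which by (4.4) happens only finitely often. □

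**Proof of Theorem 3.2.** The $L^2$ distance of $Y_\ell$ is translation invariant. Let $X$ be $Y_\ell$ or $\psi_\ell$. By the triangle inequality, the increments of $X(t_1+t_2-t_3)$ are dominated in $L^2$ by those of $\sqrt3\sum_{i=1}^3Y_\ell^{(i)}(t_i)$, where the $Y_\ell^{(i)}$ are independent copies of $Y_\ell$. By (G1) and (G3), for non-random $A\neq\varnothing$,

$$\mathrm E\sup_{A+A-A}|X|\le6\sqrt3\,w_\ell(A)+2\sigma_\ell.$$

Fix $y$. Let $E'_{\ell,u}$ be the event that $E_{\ell,u}$ occurs and that either $u<u_0$ or (4.6) holds. By Gaussian concentration (G2),

$$\mathbf P(E'_{\ell,u}\mid\mathcal F_\ell)\le Ce^{-cu^2}\,1\{A_{\ell,u}\ne\varnothing\}.$$

If $t\in A_{\ell,u}$ and $j=\ell+n(u)$, then $|G_j(t)-G_\ell(t)|\le3\sigma_\ell$ with conditional probability at least $1/2$. In that case $d_j\le Cu^{1+1/\delta}$. Consequently

$$\mathbf P(E'_{\ell,u}\mid\mathcal F_\ell)\le Cu^{-3}\,\mathrm E[X_{\ell+n(u)}\mid\mathcal F_\ell].$$

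For $M>0$ let $\tau$ be the first $\ell$ with $\sum_{j\le\ell}X_j>M$. This is a stopping time, and $\sum_{\ell<\tau}X_{\ell+n}\le M+n$ for every $n$. Therefore

$$\mathrm E\sum_{\ell<\tau}\sum_{u\ge1}1_{E'_{\ell,u}}\le C\sum_{u\ge1}u^{-3}(M+n(u))<\infty.$$

Letting $M\to\infty$, we see that a.s. on $\{\sum_jX_j<\infty\}$ only finitely many $E'_{\ell,u}$ occur. By Lemmas 4.3 and 4.4, for almost every ordinary pair the event $\bigcup_uE_{\ell,u}$ occurs for only finitely many $\ell$. Lemma 4.2 now gives (4.3). □

## 5. Three or more equations

In this section $\Theta=\mathbb R^d$ and $m=d$.

**Theorem 5.1.** *Let $d\ge3$ and $0<\gamma<1/2$. There is a continuous centred stationary Gaussian field $\xi:\mathbb R^d\to\mathbb R^d$, whose components are independent, identically distributed and satisfy Condition R, with the following properties.*

*(i) Almost surely, for every locally Lipschitz map $\mu$, no zero of $\mu+\xi$ is stable.*

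*(ii) Let $f_0=\mu+\xi$, where $\mu$ is non-random, $|\mu|\le1$ and $\operatorname{Lip}\mu\le1$. There are continuous random maps $f_n$, converging a.s. to $f_0$ uniformly on compact sets, such that with probability at least $1-\gamma$ the set $\boldsymbol\theta_0$ meets every ball of radius $\gamma$ while $\boldsymbol\theta_n=\varnothing$ for all $n\ge1$. In particular, (1.1) fails.*

*(iii) For some $c>0$, the modulus of continuity of $\xi$ is a.s. $O(r^{c/\log\log(1/r)})$ as $r\to0$.*

**Remark 5.1.** Let $A$ be any random closed subset of $\boldsymbol\theta_0$. The maps $f_n\cdot\min\{1,n\operatorname{dist}(\cdot,A)\}$ also converge to $f_0$, and on the event in (ii) their solution set is exactly $A$. On that event, then, nothing can be added to the inclusion proved by Anisimov and Pflug. Note also that (i) survives the addition of an independent smooth stationary Gaussian field. So it is not prevented by requiring the limit to have full support.

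Put

$$\varepsilon=\frac1{10d},\qquad K=40d^2,\qquad \rho=1-\frac1{2K}.$$

Call a continuous 1-periodic curve $U:\mathbb R\to\mathbb R^d$ *round* if $|\max_s\langle U(s),v\rangle-1|\le\varepsilon$ for every unit vector $v$. A round curve satisfies $|U|\le1+\varepsilon$. We begin with two deterministic lemmas.

**Lemma 5.1.** *Let $U_1,\dots,U_d$ be round, let $a,\lambda>0$, and put $\eta=2\sqrt d/\lambda$. Let $F:\mathbb R^d\to\mathbb R^d$ satisfy $\eta\operatorname{Lip}F\le\varepsilon a$, and define*

$$F'(t)=F(t)+a\sum_{i=1}^dU_i(\lambda t_i).$$

*(i) Every point of $\{|F|\le Ka\}$ is within $\eta$ of a point of $\{|F'|<K\rho a\}$.*

*(ii) Suppose that a zero $z$ of $F$ is joined to $x$ by a path in $\{|F|\le Ka\}$. Then $z$ is joined by a path in $\{|F'|<K\rho a\}$ to a point within $\eta$ of $x$, and to $x$ itself if $F(x)=0$.*

**Proof.** We may take $a=1$, so that $K\rho a=K-\frac12$. Put $\phi=F'-F$ and note that $|\phi|\le2d$.

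Choose points $z=x_0,x_1,\dots,x_n=x$ on the path with $|x_{r+1}-x_r|_\infty\le1/\lambda$, and unit vectors $v_r$ with $F(x_r)=|F(x_r)|v_r$. By roundness there are points $y_r$ with $|y_r-x_r|_\infty\le1/\lambda$ and

$$\langle U_i(\lambda y_{r,i}),v_r\rangle\le-1+\varepsilon,\qquad i=1,\dots,d.$$

Join $y_r$ to $y_{r+1}$ by changing one coordinate at a time. Every point $t$ on this polygon is within $\eta$ of $x_r$, so $|F(t)-F(x_r)|\le\varepsilon$.

If $|F(x_r)|\le K/2$, then $|F'(t)|\le K/2+\varepsilon+2d<K-\frac12$.

If $|F(x_r)|>K/2$, then $|v_{r+1}-v_r|\le4\varepsilon/K\le\varepsilon/2$. All coordinates of $t$ except at most one are coordinates of $y_r$ or $y_{r+1}$. Hence

$$\langle\phi(t),v_r\rangle\le(1+\varepsilon)+(d-1)(-1+2\varepsilon)\le2-d+\tfrac15\le-\tfrac45. \tag{5.1}$$

It follows that

$$|F'(t)|\le\varepsilon+|F(x_r)|+\langle\phi(t),v_r\rangle+\frac{|\phi(t)|^2}{2|F(x_r)|}\le\varepsilon+K-\tfrac45+\tfrac1{10}<K-\tfrac12.$$

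The estimate of the first case also covers the segment from $z$ to $y_0$, and the segment from $y_n$ to $x$ if $F(x)=0$. This proves (ii). The same estimates at $t=y_r$ prove (i). □

Inequality (5.1) is the only place where $d\ge3$, rather than $d\ge2$, is needed.

Write $\deg(F,D)$ for the Brouwer degree at 0 (Deimling 1985). An *$R$-barrier* for $F$ is a bounded open set $D$ with $|F|\ge R$ on $\partial D$ and $\deg(F,D)\ne0$.

**Lemma 5.2.** *In the setting of Lemma 5.1, let $D$ be a $K\rho a$-barrier for $F'$. Then $F$ has a $Ka$-barrier all of whose points are within $\eta$ of $D$.*

**Proof.** Since $|F'-F|\le2da<K\rho a$, the map $F$ has no zero on $\partial D$ and $\deg(F,D)\ne0$. Let $D'$ be the union of those components of $\{|F|<Ka\}$ that contain a zero of $F$ lying in $D$. Then $|F|=Ka$ on $\partial D'$.

A path in $\{|F'|<K\rho a\}$ that starts in $D$ cannot leave $D$. By Lemma 5.1(ii), every point of $D'$ is therefore within $\eta$ of $D$, and every zero of $F$ in $D'$ lies in $D$. Thus $F$ has the same zeros in $D'$ as in $D$, and excision gives $\deg(F,D')=\deg(F,D)\ne0$. □

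**Proof of Theorem 5.1.** *The field.* Let

$$p_N(s)=N^{-1/2}\sum_{l=1}^N(\alpha_l\cos2\pi ls+\alpha_l'\sin2\pi ls),$$

with independent standard normal coefficients, and put $m_N=\mathrm E\max_sp_N(s)$. Then $m_N\asymp\sqrt{\log N}$. The lower bound holds because the values $p_N(r/N)$, $0\le r<N$, are independent. The upper bound is the Salem–Zygmund estimate (Kahane 1985).

Let $U^{(N)}$ be the curve whose $d$ coordinates are independent copies of $p_N/m_N$. For each unit vector $v$, the process $\langle U^{(N)},v\rangle$ has the law of $p_N/m_N$. A curve is round if the defining inequality holds with $\varepsilon/4$ on an $\varepsilon/4$-net of the sphere. So (G2) shows that $U^{(N)}$ fails to be round with probability at most $CN^{-c}$, where $c,C$ depend only on $d$.

Take $N_k=(k+k_0)^b$ and independent curves $U_{k,i}$, $k\ge1$, $1\le i\le d$, distributed as $U^{(N_k)}$. Choose the integers $b,k_0$ so large that the probabilities of failure sum to at most $\gamma$. Then a.s. all but finitely many of the curves are round. The event $\Omega^*$ that all are round has probability at least $1-\gamma$.

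With constants $M,\lambda_1\ge4$ to be chosen, put

$$a_k=\rho^{k-1},\qquad\lambda_{k+1}=MN_k\lambda_k,\qquad\eta_k=2\sqrt d/\lambda_k,$$

$$\phi_k(t)=a_k\sum_{i=1}^dU_{k,i}(\lambda_kt_i),\qquad\xi=\sum_{k\ge1}\phi_k.$$

The series converges uniformly a.s. Its sum is a centred stationary Gaussian field with independent identically distributed components.

The spectral measure of a component charges every coordinate axis, so its support spans $\mathbb R^d$. In the first coordinate direction, $T$ is constant on $[1,2\pi\lambda_1)$, and

$$T(R)\asymp a_k^2/\log N_k\quad\text{for }2\pi\lambda_k\le R<2\pi\lambda_{k+1}.$$

Since $\rho^2>1/2$ and $\lambda_{k+1}\ge2\lambda_k$, inequality (3.2) holds with $\beta=1$.

*Lipschitz constants.* For a Lipschitz map $\mu$ put $F_k=\mu+\phi_1+\dots+\phi_k$, $k\ge0$. If the curves $U_{k,i}$ are round, Bernstein's inequality gives $\operatorname{Lip}\phi_k\le4\pi d\,a_k\lambda_{k+1}/M$. The numbers $a_k\lambda_{k+1}$ at least double at each step. Hence

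$$\operatorname{Lip}F_{k-1}\le L+16\pi d\,a_k\lambda_k/M,$$

where $L$ is a.s. finite, does not depend on $k$, and equals $\operatorname{Lip}\mu$ on $\Omega^*$. Take $M=64\pi d^{3/2}/\varepsilon$. Then a.s., for every Lipschitz $\mu$,

$$\eta_k\operatorname{Lip}F_{k-1}\le\varepsilon a_k \tag{5.2}$$

for all large $k$. Choose $\lambda_1$ so large that $\sum_k\eta_k<\gamma$ and that, on $\Omega^*$, (5.2) holds for all $k\ge1$ when $\operatorname{Lip}\mu\le1$.

*Descent.* Suppose that roundness and (5.2) hold for all $k>k_1$. Let $D$ be a bounded open set such that $\mu+\xi$ has no zero on $\partial D$ and $\deg(\mu+\xi,D)\ne0$. By uniform convergence, $D$ is a $Ka_{k+1}$-barrier for $F_k$ when $k$ is large. Repeated use of Lemma 5.2 shows that

$$F_{k_1}\text{ has a }Ka_{k_1+1}\text{-barrier lying within }\sum_{k>k_1}\eta_k\le2\eta_{k_1+1}\text{ of }D. \tag{5.3}$$

*Proof of (i).* Stability is a local property, so we may assume that $\mu$ is Lipschitz. Choose $k_1$ as above. If $D$ lies in a ball of radius $\eta_{k_1+1}$, then the barrier in (5.3) has diameter at most $6\eta_{k_1+1}$. It contains a zero of $F_{k_1}$. By (5.2), $|F_{k_1}|\le6\varepsilon a_{k_1+1}<Ka_{k_1+1}$ on its boundary, which is a contradiction.

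Thus all degrees of $\mu+\xi$ vanish within every ball of radius $\eta_{k_1+1}$. By Lemma A.3, $\mu+\xi$ is not stably solvable in any smaller ball.

*Proof of (ii).* On $\Omega^*$ we may take $k_1=0$. Since $|F_0|\le1<K$, the map $F_0$ has no $K$-barrier. By (5.3), all degrees of $f_0$ vanish. By Lemma A.3 there is a polynomial map with rational coefficients that has no zero on $\{|t|\le n\}$ and is within $1/n$ of $f_0$ there. Take the first such map in a fixed enumeration, and let $f_n$ be its composition with the nearest-point projection onto that ball. Off $\Omega^*$ put $f_n=f_0$. These maps are measurable, converge to $f_0$, and have no zeros on $\Omega^*$.

On $\Omega^*$, starting from any point $x_0$, Lemma 5.1(i) gives points $x_k$ with $|x_k-x_{k-1}|\le\eta_k$ and $|F_k(x_k)|<Ka_{k+1}$. They converge to a zero of $f_0$ at distance less than $\gamma$ from $x_0$. Finally,

$$\mathbf P(\boldsymbol\theta_n=\varnothing)\ge1-\gamma>\gamma\ge\mathbf P(\boldsymbol\theta_0=\varnothing),$$

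which excludes weak convergence because $\{\varnothing\}$ is closed.

*Proof of (iii).* Let $1/\lambda_{k+1}<|s-t|\le1/\lambda_k$ with $k$ large. By (5.2) with $\mu=0$,

$$|\xi(s)-\xi(t)|\le\varepsilon a_k+4d\sum_{j\ge k}a_j\le C\rho^k.$$

Since $\log\lambda_{k+1}=O(k\log k)$, the stated modulus follows. □

**Remark 5.2.** The field just constructed is lacunary, and it is not isotropic. We do not know whether there is an isotropic example. Our results also leave open the case $3\le m<d$.

## Appendix A: Some facts from topology

Throughout this appendix $d\ge2$.

**Lemma A.1.** *Let $O$ be a non-empty connected open subset of an open ball $B$. There is a cell $W$ with $O\subset W\subset B$ and $\partial W\subset\partial O$.*

**Proof.** Let $E$ be the unbounded component of $\mathbb R^d\setminus\bar O$, and let $W$ be the component of $\mathbb R^d\setminus\bar E$ that contains $O$. Then $W\subset B$ and $\partial W\subset\partial E\subset\partial O$. By the Phragmén–Brouwer properties of $\mathbb R^d$, every component of the complement of a closed connected set has connected boundary (Wilder 1949, Chapter II). □

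**Lemma A.2.** *For every cell $W$, $\ \bar W-\bar W\subset\partial W-\partial W$.*

**Proof.** By compactness it suffices to consider $v\in W-W$, $v\ne0$. Suppose that $\partial W+v$ misses $\partial W$. The set $\partial W+v$ is connected, and it contains a point outside $\bar W$, namely a maximizer of $\langle\cdot,v\rangle$ on $\bar W+v$. So it misses $\bar W$. The connected set $W$ then meets $W+v$ but not its boundary. Hence $W\subset W+v$, which is impossible for a bounded set. □

**Lemma A.3.** *Let $B',B$ be open balls with $\bar B'\subset B$, and let $f\in C(\bar B,\mathbb R^d)$. Suppose that $\deg(f,D)=0$ for every open $D$ with $\bar D\subset B$ and $0\notin f(\partial D)$. Then $f$ is a uniform limit on $\bar B'$ of continuous maps without zeros.*

**Proof.** Given $\alpha>0$, choose a smooth map $F$ on $\mathbb R^d$ that has 0 as a regular value and satisfies $|F-f|<\alpha/2$ on $\bar B$. It has finitely many zeros in $B$. Let $O$ be a component of $B\cap\{|f|<\alpha\}$ that contains some of them. Choose a closed ball $Q\subset O$, disjoint from $\bar B'$ if $O\not\subset\bar B'$. Since $O$ is connected and $d\ge2$, composition of $F$ with a diffeomorphism compactly supported in $O$ moves all its zeros in $O$ to the interior of $Q$.

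If $O\not\subset\bar B'$, we do nothing more. If $O\subset\bar B'$, then $|f|=\alpha$ on $\partial O$, so the new map has degree $\deg(f,O)=0$ on $O$, and hence on the interior of $Q$. By Hopf's theorem, a self-map of $S^{d-1}$ of degree zero is null-homotopic (Milnor 1965). We may therefore redefine the map inside $Q$ so that it has no zero there and has norm at most $2\alpha$.

After treating every such $O$, we have a map within $3\alpha$ of $f$ that has no zero in $\bar B'$. □

## Appendix B: Values of a Gaussian vector

We use three standard facts about separable centred Gaussian processes (Ledoux and Talagrand 1991). Let $\sigma^2$ be an upper bound for the variance of $X$.

(G1) If $\mathrm E(X(s)-X(t))^2\le\mathrm E(X'(s)-X'(t))^2$ for all $s,t$, then $\mathrm E\sup X\le\mathrm E\sup X'$. If, moreover, $X'$ is continuous on $\mathbb R^d$, then $X$ has a continuous version.

(G2) If $V=\sup X$ or $V=\sup|X|$ is a.s. finite, then $\mathrm Ee^{s(V-\mathrm EV)}\le e^{s^2\sigma^2/2}$ for all real $s$. In particular, $\mathbf P(|V-\mathrm EV|>x)\le2e^{-x^2/(2\sigma^2)}$.

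(G3) $\mathrm E\sup|X|\le2\,\mathrm E\sup X+\sigma$.

The following lemma says that a Gaussian vector with a large expected maximum approximates each point of a long interval to any polynomial accuracy, whatever its correlations.

**Lemma B.1.** *For all $K\ge1$ and $N\in\mathbb N$ there is $w_0$ such that the following holds for $w\ge w_0$. Let $Z$ be a centred Gaussian vector indexed by a finite set $A$, with variances at most 1 and $\mathrm E\max_AZ\ge w$. Let $F:A\to[-Kw,Kw]$. Then there is $b_0\in[-Kw,Kw]$ such that*

$$\mathbf P\Big\{\min_A|F+Z-z|\le w^{-N}\Big\}\ge\tfrac12\qquad\text{whenever }|z-b_0|\le w/4.$$

**Proof.** Call $\mathrm E\max_{A'}Z$ the *width* of $A'\subset A$, the width of the empty set being $-\infty$. We need two observations.

First, if a set of width $v$ is split into $M$ parts, one of them has width at least $v-\sqrt{2\log M}$. This follows from (G2), applied to the maximum over each part.

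Second, let $A'$ have width $v>0$, and let $|x|\le v$. With probability at least $1-8e^{-\sqrt w/8}$, the random set

$$A''=\{t\in A':|Z(t)-x|\le w^{1/4}\}\quad\text{has width at least}\quad v-x^2/v-w^{1/4}-2. \tag{B.1}$$

To see this, let $Z'$ be an independent copy of $Z$, and put $a=x/v$ and $b=\sqrt{1-a^2}$. Then $P=aZ+bZ'$ and $Q=bZ-aZ'$ are independent copies of $Z$. Let $t^*$ be the first maximizer of $P$ on $A'$. With probability at least $1-4e^{-\sqrt w/8}$, both $|P(t^*)-v|$ and $|Q(t^*)|$ are at most $w^{1/4}/2$. Since $Z=aP+bQ$ and $Z'=bP-aQ$, we then have $t^*\in A''$ and $Z'(t^*)\ge bv-w^{1/4}$.

By Markov's inequality, outside an event of probability at most $8e^{-\sqrt w/8}$,

$$\mathbf P\big(\max_{A''}Z'\ge bv-w^{1/4}\,\big|\,Z\big)\ge\tfrac12.$$

Now (B.1) follows from (G2) and $bv\ge v-x^2/v$.

Put $L=2N+2$, $s_i=w^{-i/2}$ for $1\le i\le L$, and $s_0=(1-\sum_{i\ge1}s_i^2)^{1/2}$. We may write $Z=\sum_{i=0}^Ls_iZ_i$ with independent copies $Z_i$. Let $F_i=F+\sum_{k<i}s_kZ_k$.

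We construct sets $A=A_0\supset A_1\supset\dots\supset A_{L+1}$, where $A_i$ depends only on $Z_0,\dots,Z_{i-1}$. Given $A_i$, split it according to the value of $F_i$ into parts on which $F_i$ varies by at most $s_i$. Let $A_i'$ be a part of largest width, and let $b_i$ be a value of $F_i$ on it. Note that $b_0$ is non-random and does not depend on $z$. Put

$$x_i=(z-b_i)/s_i,\qquad A_{i+1}=\{t\in A_i':|Z_i(t)-x_i|\le w^{1/4}\}.$$

Then $|F_{i+1}-z|\le2s_iw^{1/4}$ on $A_{i+1}$. For large $w$ we thus have $|x_0|\le w/3$ and $|x_i|\le2w^{3/4}$ for $i\ge1$, and each splitting needs only $O(w)$ parts.

Apply the two observations at each step, conditionally on the earlier ones. As long as the widths exceed $w/2$, the first step loses at most $2w/9+o(w)$ in width, and each later step loses $O(\sqrt w)$. The total probability of an exception is at most $8(L+1)e^{-\sqrt w/8}$. For large $w$, therefore, with probability at least $1/2$ all widths remain above $w/2$. In that case $A_{L+1}$ is non-empty, and on it

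$$|F+Z-z|\le2w^{-L/2+1/4}\le w^{-N}.\qquad\square$$

## References

Anisimov, V.V. and Pflug, G.Ch. (2000) Z-theorems: limits of stochastic equations. *Bernoulli*, **6**, 917–938.

Aru, J., Garban, C. and Sepúlveda, A. (2022) Percolation for 2D classical Heisenberg model and exit sets of vector valued GFF. Preprint.

Azaïs, J.-M. and Wschebor, M. (2009) *Level Sets and Extrema of Random Processes and Fields*. Hoboken, NJ: Wiley.

Blackwell, D. and Dubins, L. (1962) Merging of opinions with increasing information. *Ann. Math. Statist.*, **33**, 882–886.

Bulinskaya, E.V. (1961) On the mean number of crossings of a level by a stationary Gaussian process. *Theory Probab. Appl.*, **6**, 435–438.

Deimling, K. (1985) *Nonlinear Functional Analysis*. Berlin: Springer-Verlag.

Ding, J., Gwynne, E. and Zhuang, Z. (2024) Percolation of thick points of the log-correlated Gaussian field in high dimensions. Preprint.

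Duminil-Copin, H., Rivera, A., Rodriguez, P.-F. and Vanneuville, H. (2023) Existence of an unbounded nodal hypersurface for smooth Gaussian fields in dimension $d\ge3$. *Ann. Probab.*, **51**, 228–276.

Ferger, D. (2024) Weak convergence of probability measures on hyperspaces with the upper Fell-topology. arXiv:2403.18798.

Fort, M.K. (1950) Essential and non essential fixed points. *Amer. J. Math.*, **72**, 315–322.

Hurewicz, W. and Wallman, H. (1941) *Dimension Theory*. Princeton, NJ: Princeton University Press.

Kahane, J.-P. (1985) *Some Random Series of Functions*, 2nd edn. Cambridge: Cambridge University Press.

Kim, J. and Pollard, D. (1990) Cube root asymptotics. *Ann. Statist.*, **18**, 191–219.

Ledoux, M. and Talagrand, M. (1991) *Probability in Banach Spaces*. Berlin: Springer-Verlag.

Lerario, A. and Stecconi, M. (2019) Differential topology of Gaussian random fields. arXiv:1902.03805.

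Milnor, J.W. (1965) *Topology from the Differentiable Viewpoint*. Charlottesville: University Press of Virginia.

Nazarov, F. and Sodin, M. (2015) Asymptotic laws for the spatial distribution and the number of connected components of zero sets of Gaussian random functions. arXiv:1507.02017.

Stein, E.M. (1970) *Singular Integrals and Differentiability Properties of Functions*. Princeton, NJ: Princeton University Press.

Wilder, R.L. (1949) *Topology of Manifolds*. New York: American Mathematical Society.

Ylvisaker, D. (1968) A note on the absence of tangencies in Gaussian sample paths. *Ann. Math. Statist.*, **39**, 261–262.
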